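\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,dsfont}
\usepackage{natbib}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\N{\mathbb{N}}
\newcommand\R{\mathbb{R}}
\newcommand\Prob{\mathbb{P}}
\newcommand\Exp{\mathbb{E}}
\newcommand\ind{\mathds{1}}
\newcommand\eps{\varepsilon}
\newcommand\Fc{\mathcal{F}}
\newcommand\Lc{\mathcal{L}}
\newcommand\Cb{\mathbb{C}}
\newcommand\Cc{C_n^{\#}}
\newcommand\Cp{\mathbb{C}_n^{\#}}
\newcommand{\vect}{\bm}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\logit}{logit}

\begin{document}

\title{A Talagrand-type inequality for the empirical copula process with respect to general norms}
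\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Copula methods replace the observations by their ranks, which puts the maximal and concentration inequalities for independent samples out of direct reach. We show that these inequalities can be recovered. The observations are i.i.d., and the logarithm of their copula density satisfies a second-order condition that holds, for instance, for the non-degenerate Gaussian and Student copulas and for Clayton copulas with positive parameter. We prove a finite-sample inequality of Talagrand type for the checkerboard empirical copula process, indexed by any class of functions dominated by an integrable non-increasing function of the distance to the boundary. Up to a constant factor and an envelope term, its expected supremum is at most that of the empirical process with known margins. No smoothness or entropy condition is imposed on the class, and no logarithmic factor is lost. For functions of bounded variance that grow at most like the inverse square root of the distance to the boundary, the deviations are sub-Gaussian at every sample size. We deduce weak convergence over all Donsker classes with strictly slower growth, deviation bounds for rank statistics with unbounded scores, and oracle inequalities for rank-based estimators.
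\end{abstract}

\section{Introduction}

A large part of statistical theory rests on two facts about the empirical process $\alpha_n$ of $n$ i.i.d.\ observations. The expectation of its supremum $\|\alpha_n\|_\Fc$ over a class of functions $\Fc$ can be estimated from the geometry of the class, and the supremum rarely exceeds its expectation by much. If the functions are bounded by $b$ and have variance at most $\sigma^2$, the inequality of \cite{Tal96} gives, for $x\ge1$ and with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:tal}
\|\alpha_n\|_\Fc\le K\Big\{\Exp\|\alpha_n\|_\Fc+\sigma\sqrt x+\frac{bx}{\sqrt n}\Big\}.
\end{equation}
Weighted approximations, rates for $M$-estimators and bounds in high dimensions all come from suitable choices of $\Fc$.

In inference for a copula $C$ the margins are unknown, and the observations are replaced by normalized ranks. This moves a typical point by about $n^{-1/2}$, in a direction that depends on the whole sample. The usual way to control the effect is to require regularity of the functions in $\Fc$. The classical theory treats differentiable scores \citep{RuyShoZwe72} and indicators of lower orthants \citep[see][and the references there]{Seg12}. \cite{BerBucVol17} argue that the empirical copula process should be studied in the strongest metric available. They prove its convergence in weighted supremum metrics, also for exponentially mixing data. Integration by parts then gives them asymptotic normality for a class of bivariate scores of locally bounded variation that grow at most like $g^{-\omega}$, where $\omega<1/2$ and
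\[
g(\vect u)=\min_{1\le j\le d}\min(u_j,1-u_j)
\]
is the distance to the boundary of the unit cube. \cite{BerSeg18} obtain weighted convergence for the empirical beta copula. Bounded classes of smooth functions, or of functions of bounded variation, are covered by \cite{VanWel07} and \cite{RadWegZha17}. The latter authors ask for which classes the process converges.

Less is known at a fixed sample size. If $d=2$ and the two coordinates are independent, a rank statistic is a sum along a uniform random permutation, and Bernstein inequalities hold for arbitrary scores \citep{Cha07,BerDelRio15,Alb19}. For dependent coordinates, the bounds we know of concern particular classes, such as orthants \citep{BucPak24} or the cones that define the angular measure of extremes \citep{CleEtAl23}.

The main result of this paper is a counterpart of \eqref{eq:tal} for ranks in which regularity is required of the copula only. Let $\Cp$ be the checkerboard version of the empirical copula process, and let $\alpha_n$ be the empirical process that could be formed if the margins were known. For i.i.d.\ observations whose copula satisfies Condition~\ref{cond:main} below, we show that
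\[
\|\Cp\|_\Fc\le K\Big\{\Exp\|\alpha_n\|_\Fc+\sigma\sqrt x+\frac{bx}{\sqrt n}\Big\}
\]
with probability at least $1-e^{-x}$, where $K$ does not depend on $n$, $x$ or $\Fc$. No ranks appear on the right-hand side, so every maximal inequality for $\alpha_n$ over a bounded class becomes one for $\Cp$. The condition allows unbounded densities and tail dependence. For unbounded classes, ranks can have much lighter tails than independent data: if $|f|\le Bg^{-1/2}$ for all $f\in\Fc$, the last term can be replaced by $B\sqrt x$. Thus every measurable score with the growth allowed by \cite{BerBucVol17} has a sub-Gaussian rank statistic, although the corresponding sample mean need not have a third moment. Unlike their theorem, ours needs a smooth density and does not cover serial dependence.

The proof has three ingredients. The first is an exact representation of ranks as a \emph{signed} mixture of rearranged i.i.d.\ samples, whose weights have total variation $5$ (Lemma~\ref{lem:signed}). Replacing ranks by uniform order statistics is an old device \citep{Haj61,SegSibTsu17}, but it smooths the scores. The signed weights undo the smoothing. The second ingredient is a partition of the cube that is refined towards the boundary. It avoids a logarithmic loss for copulas with singular corners. The third is the decomposition theorem of \cite{BedMar22}, which reduces a general class to single functions and to classes of non-negative functions.

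Section~\ref{sec:main} contains the inequality and the resulting limit theorem. Section~\ref{sec:app} applies them to rank statistics and to empirical risk minimization. The proofs are in Section~\ref{sec:proofs}, and some auxiliary results are in Section~\ref{sec:aux}.

\section{Empirical copula processes indexed by functions}\label{sec:main}

Let $\vect X_1,\dots,\vect X_n$ be i.i.d.\ random vectors in $\R^d$, $d\ge2$, with continuous marginal distribution functions $F_1,\dots,F_d$ and copula $C$. Put $U_{ij}=F_j(X_{ij})$, so that $\vect U_i=(U_{i1},\dots,U_{id})$ has the law $C$ of a generic vector $\vect U$. We identify distribution functions with measures and write $\mu f=\int f\,d\mu$ and $\|\mu\|_\Fc=\sup_{f\in\Fc}|\mu f|$. Let $G_n$ be the empirical measure of $\vect U_1,\dots,\vect U_n$, with margins $G_{nj}$, and let
\[
\alpha_n=\sqrt n\,(G_n-C).
\]
Denote by $R_{ij}$ the rank of $X_{ij}$ among $X_{1j},\dots,X_{nj}$. The empirical copula $\hat C_n$ puts mass $1/n$ at each pseudo-observation $\hat{\vect U}_i=(R_{i1},\dots,R_{id})/(n+1)$. The empirical checkerboard copula $\Cc$ \citep[see][]{GenNesRem17} spreads this mass uniformly over the cube $\prod_j((R_{ij}-1)/n,R_{ij}/n]$. Its margins are exactly uniform. The associated processes are
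\[
\hat\Cb_n=\sqrt n\,(\hat C_n-C),\qquad \Cp=\sqrt n\,(\Cc-C).
\]
For general classes $\Cp$ is the natural object, since a function can be altered on the grid that carries $\hat C_n$ without any effect on $\alpha_n$. It also contains $\hat C_n$ as a special case. With $\pi_n(\vect u)=(\lceil nu_1\rceil,\dots,\lceil nu_d\rceil)/(n+1)$, we have
\begin{equation}\label{eq:grid}
\hat C_nf=\Cc(f\circ\pi_n),\qquad g\circ\pi_n\ge g/2 .
\end{equation}

Smoothness of $C$ is measured in the coordinates $\logit u_j=\log\{u_j/(1-u_j)\}$. Let $D_j=u_j(1-u_j)\,\partial/\partial u_j$ be the partial derivatives in these coordinates, and call $\max_j|\logit u_j-\logit v_j|$ the logit distance between $\vect u$ and $\vect v$.

\begin{condition}\label{cond:main}
The copula $C$ has a positive, twice continuously differentiable density $c$ on $(0,1)^d$. Let
\[
\Lambda(\vect u)=\sup\big\{|D_j\log c(\vect v)|+|D_jD_l\log c(\vect v)|^{1/2}\big\},
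\]
where the supremum is over all $j,l$ and all $\vect v$ within logit distance $1$ of $\vect u$. There are constants $\eta\in(0,1]$ and $L<\infty$ such that
\[
\Exp\big[e^{\eta\Lambda(\vect U)}\mid U_j=s\big]\le L\qquad\text{for all $j$ and almost all $s\in(0,1)$.}
\]
\end{condition}

Lemma~\ref{lem:examples} verifies the condition for Gaussian, Student and Clayton copulas in every dimension, and for bivariate Frank and Gumbel copulas. Throughout the paper, $K$ denotes finite constants that depend only on $d$, $\eta$ and $L$ and may change from line to line. Outer expectation is written $\Exp^*$.

\begin{theorem}[Comparison and deviation inequality]\label{theo:main}
Suppose that the observations are i.i.d.\ with continuous margins and that $C$ satisfies Condition~\ref{cond:main}. Let $H:(0,\infty)\to[0,\infty)$ be non-increasing and integrable on $(0,1)$, and let $\Fc$ be any class of measurable functions on $(0,1)^d$ such that
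\begin{equation}\label{eq:env}
|f(\vect u)|\le H\{g(\vect u)\}\qquad\text{for all $f\in\Fc$ and all $\vect u$.}
\end{equation}
Then, for every $n\ge1$,
\begin{equation}\label{eq:mean}
\Exp\|\Cp\|_\Fc\le K\Big\{\Exp^*\|\alpha_n\|_\Fc+\sqrt n\int_0^{1/n}H(s)\,ds\Big\}.
\end{equation}
Moreover, let $\sigma^2=\sup_{f\in\Fc}\Var f(\vect U)$. For every $x\ge1$, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:tail}
\|\Cp\|_\Fc\le K\Big\{\Exp^*\|\alpha_n\|_\Fc+\sigma\sqrt x+\sqrt n\int_0^{x/n}H(s)\,ds\Big\}.
\end{equation}
\end{theorem}

The last term in \eqref{eq:tail} equals $bx/\sqrt n$ if $H\equiv b$, and it equals $2B\sqrt x$ if $H(s)=Bs^{-1/2}$. The class may depend on $n$ and need not be a Donsker class. The proof is given in Section~\ref{subsec:main}.

For Donsker classes the inequality leads to a limit theorem. Given $f\in L^2(C)$, define
\begin{equation}\label{eq:W}
W_jf(s)=\Exp[f(\vect U)\mid U_j=s]+\int_s^{1/2}\Exp[f(\vect U)D_j\log c(\vect U)\mid U_j=t]\,\frac{dt}{t(1-t)}
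\end{equation}
and $Tf(\vect u)=f(\vect u)-\sum_jW_jf(u_j)$. No derivative of $f$ occurs here, and $T$ is a bounded operator on $L^2(C)$ by Lemma~\ref{lem:hardy}. Let $\alpha_C$ be a $C$-Brownian bridge.

\begin{theorem}[Weak convergence over Donsker classes]\label{theo:weak}
In the setting of Theorem~\ref{theo:main}, suppose that $\Fc$ is $C$-Donsker and that $\sqrt s\,H(s)\to0$ as $s\downarrow0$. Then $\Cp f=\alpha_n(Tf)+o_P(1)$ for every $f\in\Fc$, and $\Cp$ converges weakly in $\ell^\infty(\Fc)$ to a tight version of $f\mapsto\alpha_C(Tf)$. The same is true of $\hat\Cb_n$ if, in addition,
\begin{equation}\label{eq:round}
\sqrt n\,\Exp^*\sup_{f\in\Fc}|G_n(f\circ\pi_n-f)|\to0 .
\end{equation}
\end{theorem}

Condition \eqref{eq:round} does not involve ranks. It says that rounding the i.i.d.\ sample to the grid has a negligible effect on its empirical process.

\begin{remark}\label{rem:main}
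(i) Weighted supremum metrics are a special case. The weight of \cite{BerBucVol17} is $q^\omega$, where $\omega\in(0,1/2)$, $q(\vect u)=\min(u_{(1)},1-u_{(2)})$, and $u_{(1)}\le u_{(2)}$ are the two smallest coordinates of $\vect u$. Put $f_{\vect u}(\vect v)=\ind(\vect v\le\vect u)$ if $q(\vect u)=u_{(1)}$. Otherwise put $f_{\vect u}(\vect v)=\ind(\vect v\le\vect u)-\ind(v_j\le u_j)$, where $u_j=u_{(1)}$. Then $\Cp f_{\vect u}=\Cp(\vect u)$, and $f_{\vect u}$ vanishes where $g>q(\vect u)$. The functions $f_{\vect u}/q(\vect u)^\omega$ with $q(\vect u)>0$ therefore form a VC-subgraph class with the square integrable envelope $g^{-\omega}$. Under our assumptions, $\Cp/q^\omega$ thus converges weakly, and its supremum has sub-Gaussian tails uniformly in $n$.

(ii) Some assumption on $C$ is needed. Let $C$ be uniform on $[0,\frac12]^2\cup[\frac12,1]^2$, let $f$ be the indicator of the complement of this set, and let $n$ be even. Then $\alpha_nf=0$, and the right-hand side of \eqref{eq:mean} is $K/\sqrt n$. Given that $N>n/2$ observations fall in the lower square, on average at least $(N-n/2)/2$ of them satisfy $R_{i2}\le n/2<R_{i1}$. Hence $\Exp\,\Cp f\ge\Exp(N-n/2)_+/(2\sqrt n)$, which does not tend to zero.
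\end{remark}

\section{Applications}\label{sec:app}

We give two consequences that use the finite-sample form of Theorem~\ref{theo:main}. Both are proved in Section~\ref{subsec:cor}.

\subsection{Multivariate rank statistics}

For a measurable score function $J:(0,1)^d\to\R$, put
\[
R_n=\frac1n\sum_{i=1}^nJ(\hat{\vect U}_i),\qquad \mu_n=\Exp J\{\pi_n(\vect U)\},\qquad \sigma_n^2=\Var J\{\pi_n(\vect U)\}.
\]
The function $J$ may depend on $n$, so arbitrary arrays of scores are included.

\begin{corollary}\label{cor:rank}
Suppose that the observations are i.i.d.\ with continuous margins and that Condition~\ref{cond:main} holds. Let $n\ge1$ and $x\ge1$.

(i) If $|J\circ\pi_n|\le b$, then $|R_n-\mu_n|\le K(\sigma_n\sqrt{x/n}+bx/n)$ with probability at least $1-e^{-x}$.

(ii) If $|J|\le Bg^{-\omega}$ for some $\omega\in[0,1/2)$, then, with probability at least $1-e^{-x}$,
\[
|R_n-\mu_n|\le\frac{KB}{\sqrt{1-2\omega}}\sqrt{\frac xn}.
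\]
If $J$ is also continuously differentiable with $|\partial J/\partial u_j|\le Bg^{-3/2}$ for all $j$, then $\mu_n$ may be replaced by $\Exp J(\vect U)$ in this bound.
\end{corollary}

Part (i) is the analogue, for dependent coordinates, of the combinatorial Bernstein inequality of \citet[Theorem~4.3]{BerDelRio15}. Part (ii) has no analogue for known margins: for $J=g^{-\omega}$ with $\omega>0$, the sample mean $G_nJ$ has no finite moment of order $1/\omega$.

As an illustration, take the van der Waerden score $J(u,v)=\Phi^{-1}(u)\Phi^{-1}(v)$, where $\Phi$ is the standard normal distribution function. It meets all the requirements of (ii). Suppose that $p\ge2$ variables are observed and that their bivariate copulas satisfy Condition~\ref{cond:main} with common constants. By a union bound, with probability at least $1-1/p$, all pairwise statistics lie within $K\sqrt{(\log p)/n}$ of their population values. No relation between $p$ and $n$ is required.

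\subsection{Rank-based empirical risk minimization}

Many estimators minimize $\Cc\ell_\theta$ over a family of Lebesgue integrable loss functions $(\ell_\theta)_{\theta\in\Theta}$. By \eqref{eq:grid}, this includes the pseudo-likelihood estimator of \cite{GenGhoRiv95}, for which $\ell_\theta=-\log c_\theta\circ\pi_n$. It also includes its sieve versions, as well as regression trees fitted to rank-transformed data. Let $\ell_*$ be a Lebesgue integrable reference loss and put $f_\theta=\ell_\theta-\ell_*$, so that $Cf_\theta$ is the excess risk.

\begin{corollary}\label{cor:erm}
Suppose that the observations are i.i.d.\ with continuous margins and that Condition~\ref{cond:main} holds. Assume that $|f_\theta|\le b$ and $C(f_\theta^2)\le B\,Cf_\theta$ for all $\theta$ and some $b,B>0$, and that $r_n>0$ satisfies
\[
\Exp^*\sup\{|\alpha_nf_\theta|:Cf_\theta\le r\}\le\sqrt{n\,r\,r_n}\qquad\text{for all }r\ge r_n .
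\]
Then, for $x\ge1$ and with probability at least $1-e^{-x}$, every minimizer $\hat\theta$ of $\Cc\ell_\theta$ satisfies
\[
Cf_{\hat\theta}\le3\inf_{\theta\in\Theta}Cf_\theta+K\Big\{r_n+\frac{(B+b)x}{n}\Big\}.
\]
\end{corollary}

The assumptions on the losses and the form of the bound are the standard ones for independent data \citep[see][]{MasNed06}. In this setting, unknown margins cost only a constant factor in the bound, however irregular the losses are.

\section{Proofs}\label{sec:proofs}

For functions on the cube, $\|f\|_2$ is the norm in $L^2(C)$ and $\|f\|_\infty$ is the supremum norm. Changes on a null set are immaterial for $\Cp$ and $\alpha_n$. For random variables we write $\|Z\|_{L^p}$, and $\|Z\|_{\psi_1}$, $\|Z\|_{\psi_2}$ for the exponential Orlicz norms. Constants implied by $O(\cdot)$ in Section~\ref{subsec:prop} depend only on $d$, $\eta$ and $L$. \emph{Bernstein's inequality at level $z$} is the statement that independent variables with $|Y_i|\le b$ and $\sum_i\Exp Y_i^2\le n\sigma^2$ satisfy
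\[
\Big|\frac1n\sum_i(Y_i-\Exp Y_i)\Big|\le K\big(\sigma\sqrt{z/n}+bz/n\big)
\]
with probability at least $1-2e^{-z}$.

\subsection{Proof of Theorem~\ref{theo:main}}\label{subsec:main}

The theorem will be derived from two special cases, which are proved in Section~\ref{subsec:prop}.

\begin{prop}\label{prop:core}
Suppose that Condition~\ref{cond:main} holds, and let $n\ge1$ and $x\ge1$.

(i) For every bounded measurable $f$,
\[
\|(\Cc-C)f\|_{L^x}\le K\big(\|f\|_2\sqrt{x/n}+\|f\|_\infty\,x/n\big).
\]

(ii) For every finite class $\Fc$ of measurable functions with values in $[0,b]$,
\[
\big\|\,\|\Cc\|_\Fc\big\|_{L^x}\le K\big(\Exp\|G_n\|_\Fc+bx/n\big).
\]
\end{prop}

For a set $S$ with a semimetric $\rho$ and $\beta\in\{1,2\}$, recall that
\[
\gamma_\beta(S,\rho)=\inf\sup_{s\in S}\sum_{k\ge0}2^{k/\beta}\operatorname{diam}_\rho A_k(s).
\]
The infimum is over nested sequences of partitions of $S$, the $k$th of which has at most $2^{2^k}$ elements (one element if $k=0$), and $A_k(s)$ is the element containing $s$. The next result is due to \cite{BedMar22}; see \citet[Theorem~6.8.3]{Tal21}, where it is called the fundamental theorem of empirical processes.

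\begin{theorem}\label{theo:BM}
Let $\Fc\subset L^2(C)$ be a finite class of centered functions, and let $\mathcal E=\Exp\|\alpha_n\|_\Fc$. Every $f\in\Fc$ can be written as $f=f'+f''$ in such a way that, with $\Fc'=\{f':f\in\Fc\}$ and a universal constant $K$,
\[
\gamma_2(\Fc',\|\cdot\|_2)\le K\mathcal E,\qquad \gamma_1(\Fc',\|\cdot\|_\infty)\le K\sqrt n\,\mathcal E,\qquad \Exp\sup_{f\in\Fc}G_n|f''|\le K\mathcal E/\sqrt n .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
The measure $\Cc$ takes finitely many values. Hence $\|\Cp\|_\Fc$ is measurable and equals the supremum over a fixed countable subclass. By monotone convergence we may assume that $\Fc$ is finite.

\medskip\noindent
\emph{Bounded classes.} Suppose that $|f|\le b$ for all $f\in\Fc$. We claim that, for $x\ge1$,
\begin{equation}\label{eq:moment}
\big\|\,\|\Cp\|_\Fc\big\|_{L^x}\le K\big(\mathcal E+\sigma\sqrt x+bx/\sqrt n\big),\qquad \mathcal E=\Exp\|\alpha_n\|_\Fc .
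\end{equation}
After doubling $b$, we may assume that the functions are centered. Decompose them by Theorem~\ref{theo:BM}. Truncating each $f'$ at $\pm b$ increases neither the distances between the $f'$ nor $|f-f'|$. So we may also assume that $|f''|\le2b$.

Put $\rho_k(h)=2^{k/2}\|h\|_2+2^k\|h\|_\infty/\sqrt n$. Intersect nearly optimal partitions for the two $\gamma$-functionals. This gives nested partitions of $\Fc$, the $k$th with at most $2^{2^{k+1}}$ elements, and for large $k$ we may take the partition into singletons. Choose a representative of each element, and let $f_k\in\Fc$ be the representative of $f$ at stage $k$. Then
\[
\sup_{f\in\Fc}\sum_{k\ge0}\rho_k(f_{k+1}'-f_k')\le K\mathcal E .
\]
Let $k_0\ge0$ be the smallest integer with $2^{k_0}\ge x$, and write
\begin{equation}\label{eq:chain}
f=f_{k_0}+\sum_{k\ge k_0}(f_{k+1}'-f_k')+(f''-f_{k_0}'').
\end{equation}

There are at most $e^{4x}$ functions $f_{k_0}$. Proposition~\ref{prop:core}(i), with $4x$ in place of $x$, shows that $\max_f|\Cp f_{k_0}|$ has $L^x$-norm at most $K(\sigma\sqrt x+bx/\sqrt n)$.

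There are at most $\exp(2^{k+3})$ increments $h=f_{k+1}'-f_k'$ at stage $k$. By Proposition~\ref{prop:core}(i) with $2^{k+4}$ in place of $x$, each satisfies $\Prob\{|\Cp h|>Kt\rho_k(h)\}\le t^{-2^{k+4}}$. Let $V$ be the supremum of $|\Cp h|/\rho_k(h)$ over all $k\ge k_0$ and all non-zero increments at stage $k$. For $t\ge e$,
\[
\Prob(V>Kt)\le\sum_{k\ge k_0}t^{-2^{k+3}}\le2t^{-8x}.
\]
Thus $\|V\|_{L^x}\le K$, and the sum in \eqref{eq:chain} contributes at most $K\mathcal E$ to \eqref{eq:moment}.

Finally, $|\Cp f''|\le\sqrt n(\Cc|f''|+C|f''|)$ and $\sup_fC|f''|\le\Exp\sup_fG_n|f''|$. By Proposition~\ref{prop:core}(ii), the last term in \eqref{eq:chain} contributes at most $K(\mathcal E+bx/\sqrt n)$. This proves \eqref{eq:moment}.

For $x=1$ the term $\sigma$ can be dropped. Indeed, if $f$ has variance $\tau^2\ge b^2/n$, then $\Exp(\alpha_nf)^4\le3\tau^4+4b^2\tau^2/n\le7\tau^4$. H\"older's inequality then gives $\Exp|\alpha_nf|\ge\tau/\sqrt7$. Hence $\sigma\le\sqrt7\,\mathcal E+b/\sqrt n$.

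\medskip\noindent
\emph{General envelopes.} Let $b=H(x/n)$ and $\kappa=\sqrt n\int_0^{x/n}H$, so that $bx/\sqrt n\le\kappa$. Let $[f]$ be $f$ truncated at $\pm b$. Truncation does not increase variances, and $|f-[f]|\le H(g)\ind(g<x/n)$. Under any probability measure with uniform margins, this bound has integral at most $2d\kappa/\sqrt n$. Both $C$ and $\Cc$ have uniform margins, so
\[
\sup_f|\Cp(f-[f])|\le4d\kappa,\qquad \Exp\sup_f|\alpha_n(f-[f])|\le4d\kappa .
\]
Now apply \eqref{eq:moment} to the truncated class. The case $x=1$ gives \eqref{eq:mean}, and Markov's inequality gives \eqref{eq:tail}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:core}}\label{subsec:prop}

Both assertions are trivial if $n<2x$. Otherwise we may increase $x$ by a factor of at most $2^{16}$ and assume that $n=2xA^{16}$ for an integer $A\ge1$. Put
\[
t_a=xa^{16}/n,\qquad a=0,\dots,A,
\]
so that $t_A=1/2$. We call $t_a$ and $1-t_a$ the \emph{knots} of level $a$. For $a\ge1$, the intervals $(t_{a-1},t_a)$ and $(1-t_a,1-t_{a-1})$ are the \emph{blocks} of level $a$. Their length $l_a$ satisfies
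\begin{equation}\label{eq:blocks}
\frac{xa^{15}}{n}\le l_a\le\frac{16\,xa^{15}}{n},\qquad \frac{l_a}{s(1-s)}\le\frac Ka\quad\text{for $s$ in a block of level $a\ge2$.}
\end{equation}
In particular, adjacent blocks have comparable lengths. A \emph{cell} is a product of $d$ blocks, and its level is the smallest level of its sides. For a cell $I$, let $I^+$ be the box formed by $I$ and all cells touching it. Boundaries of cells are null sets and will be ignored.

Let $\bar G_{nj}$ be the continuous function that agrees with $G_{nj}$ at the knots and is linear on the blocks. Put $\bar{\vect G}_n(\vect u)=(\bar G_{n1}(u_1),\dots,\bar G_{nd}(u_d))$ and
\[
M_nf=\frac1n\sum_{i=1}^nf\{\bar{\vect G}_n(\vect U_i)\}.
\]
The first of the following two lemmas passes from $M_n$ to $\Cc$. The second controls $M_n$.

\begin{lemma}\label{lem:transfer}
Let $\Fc$ be a finite class bounded by $b$, let $\nu\in\{0,C\}$, and put $Z=\|M_n-\nu\|_\Fc$. If $\|Z\|_{L^{mx}}\le m^{16}z$ for all integers $m\ge1$, then
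\[
\big\|\,\|\Cc-\nu\|_\Fc\big\|_{L^x}\le K(z+bx/n).
\]
\end{lemma}

\begin{lemma}\label{lem:smooth}
Let $f$ and $\Fc$ be as in parts (i) and (ii) of Proposition~\ref{prop:core}, and put $e(f)=\|f\|_2\sqrt{x/n}+\|f\|_\infty x/n$. There is a constant $m_0$ such that, for every integer $m\ge m_0$, each of the inequalities
\begin{align}
|(M_n-C)f|&\le Km^{16}e(f),\label{eq:Mone}\\
\|M_n\|_\Fc&\le Km^{16}\big(\Exp\|G_n\|_\Fc+bx/n\big)\label{eq:Mtwo}
\end{align}
holds with probability at least $1-Ke^{-mx}$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Suppose that $Z\ge0$ satisfies $\Prob(Z>m^{16}z)\le Ke^{-mx}$ for all integers $m\ge m_0$. Then $(Z/z)^{1/16}$ is stochastically dominated by $K+\xi/x$, where $\xi$ is standard exponential. Since $\|\xi\|_{L^p}\le p$ for $p\ge1$, we get $\|Z\|_{L^{mx}}\le Km^{16}z$ for all $m\ge1$. Lemma~\ref{lem:smooth} therefore supplies the hypothesis of Lemma~\ref{lem:transfer}, with $\nu=C$ for (i) and $\nu=0$ for (ii).
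\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
By \eqref{eq:blocks} there is a constant $a_0$ such that blocks of level $a>a_0$ have logit length at most $\eta/4$. We use the weights $w_k$ and the vectors $\vect Y^{(k)}$ of Lemma~\ref{lem:signed}.

For $j\le d$ and $k\ge0$, resample the $j$th column $(U_{1j},\dots,U_{nj})$ as follows. If a block $(t,t')$ of level greater than $a_0$ contains $N\ge1$ entries of the column, replace the $r$th smallest of them by $t+(t'-t)Y_r^{(k)}$, for $r=1,\dots,N$. Use independent vectors for different blocks. Let $Q_{j,k}$ be the corresponding Markov operator on functions of the sample. No entry leaves its block, so $\bar{\vect G}_n$ is unchanged.

\medskip\noindent
\emph{Step 1: a representation of $\Cc$.} For $\vect k\in\N_0^d$, put $Q_{\vect k}=Q_{1,k_1}\cdots Q_{d,k_d}$ and $w_{\vect k}=w_{k_1}\cdots w_{k_d}$. Given the data, the $d$ resampled coordinates of one observation are independent. Suppose that $U_{ij}$ is the $r$th smallest of $N$ entries in a resampled block $(t,t')$. Then $R_{ij}=nG_{nj}(t)+r$, and $\bar G_{nj}$ maps the new entry to $G_{nj}(t)+NY_r^{(k_j)}/n$. By Lemma~\ref{lem:signed}(ii), the laws of these variables, summed with weights $w_{k_j}$, give the uniform law on $((R_{ij}-1)/n,R_{ij}/n)$. For an entry that is not resampled, the same sum is a point mass, because $\sum_kw_k=1$. Hence
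\[
\Big|\Cc f-\sum_{\vect k}w_{\vect k}Q_{\vect k}(M_nf)\Big|\le2bN_0/n,\qquad f\in\Fc,
\]
where $N_0$ is the number of observations in cells of level at most $a_0$. It follows that
\begin{equation}\label{eq:rep}
\|\Cc-\nu\|_\Fc\le\sum_{\vect k}|w_{\vect k}|\,Q_{\vect k}Z+2bN_0/n .
\end{equation}
The variable $N_0$ is binomial with mean at most $2dxa_0^{16}$, so $\|N_0\|_{L^x}\le Kx$.

\medskip\noindent
\emph{Step 2: the cost of resampling.} We claim that, for every non-negative function $Z$ of the sample and every $p\ge1$,
\begin{equation}\label{eq:hyper}
\|Q_{j,k}Z\|_{L^p}\le2\|Z\|_{L^{K(k+1)^2p}} .
\end{equation}
Write a sample as $(\vect s,\vect v)$, where $\vect s\in(0,1)^n$ is the $j$th column and $\vect v$ collects the others. Its density is $\ell(\vect s,\vect v)=\prod_ic(s_i,\vect v_i)$. Let $\lambda$ be the law of $(\vect s,\vect s')$, where $\vect s$ is uniform on $(0,1)^n$ and $\vect s'$ is obtained from it by resampling. Given the block of every $s_i$, the orderings inside the blocks are independent uniform permutations. So Lemma~\ref{lem:signed}(i) shows that $\vect s'$ is also uniform on $(0,1)^n$. For $\gamma\in(0,1]$, the inequalities of Jensen and H\"older now give
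\begin{equation}\label{eq:holder}
\Exp(Q_{j,k}Z)^p\le\iint Z(\vect s',\vect v)^p\,\ell(\vect s,\vect v)\,d\vect v\,d\lambda\le\|Z\|_{L^{p(1+1/\gamma)}}^p\,\Gamma^{1/(1+\gamma)},
\end{equation}
where $\Gamma=\iint\ell(\vect s,\vect v)^{1+\gamma}\ell(\vect s',\vect v)^{-\gamma}\,d\vect v\,d\lambda$.

Put $\delta_i=|\logit s_i-\logit s_i'|\le\eta/4$. With $\Lambda=\Lambda(s_i',\vect v_i)$, we have
\[
|c(s_i,\vect v_i)/c(s_i',\vect v_i)-1|\le\delta_i\Lambda e^{\eta\Lambda/4}.
\]
For $\lambda$-almost all pairs, $c(s_i,\cdot)$ and $c(s_i',\cdot)$ are probability densities. Jensen's inequality and Condition~\ref{cond:main} therefore yield
\[
\int\frac{c(s_i,\vect v_i)^{1+\gamma}}{c(s_i',\vect v_i)^{\gamma}}\,d\vect v_i\le\Big\{\int\frac{c(s_i,\vect v_i)^2}{c(s_i',\vect v_i)}\,d\vect v_i\Big\}^\gamma\le(1+K\delta_i^2)^\gamma .
\]
Thus $\Gamma\le\int\exp(K\gamma\sum_i\delta_i^2)\,d\lambda$.

Condition, under $\lambda$, on the block of every $s_i$. Consider a resampled block of level $a$ with $N$ entries. Rescaled to $(0,1)$ and sorted, these entries are uniform order statistics $\xi_{(r)}$. The Dvoretzky--Kiefer--Wolfowitz inequality gives $\|\xi_{(r)}-r/N\|_{\psi_2}\le K/\sqrt N$. By \eqref{eq:blocks}, the block contributes at most $Ka^{-2}\sum_{r\le N}(\xi_{(r)}-Y_r^{(k)})^2$ to $\sum_i\delta_i^2$. Lemma~\ref{lem:signed}(iii) and the triangle inequality give
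\[
\Big\|\sum_i\delta_i^2\Big\|_{\psi_1}\le K(k+1)^2\sum_{a\ge1}a^{-2}\le K(k+1)^2 .
\]
Hence $\Gamma\le2$ if $1/\gamma$ is a sufficiently large constant multiple of $(k+1)^2$. Together with \eqref{eq:holder}, this proves \eqref{eq:hyper}.

We may take the constant in \eqref{eq:hyper} to be an integer. Applying that inequality $d$ times and using the hypothesis, we obtain $\|Q_{\vect k}Z\|_{L^x}\le Kz\prod_j(k_j+1)^{32}$. The weights $w_k$ decay geometrically, so the lemma follows from \eqref{eq:rep}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
If $m\ge A$, then $m^{16}x/n\ge1/2$ and both claims are trivial. Let $m_0\le m<A$, where $m_0\ge3$ is a large constant. In the proof of \eqref{eq:Mone} we write $\sigma=\|f\|_2$ and $b=\|f\|_\infty$.

\medskip\noindent
\emph{Step 1: regular cells and admissible maps.} Call a cell of level $a$ \emph{regular} if $a>m$ and the cell contains a point at which $\Lambda\le a$. Let $\mathcal R$ be the union of the regular cells. A point of an irregular cell of level $a>m$ has $\Lambda>a$ and has a coordinate in a block of level $a$. So Condition~\ref{cond:main} gives
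\begin{equation}\label{eq:irr}
C(\mathcal R^c)\le2dt_m+2dL\sum_al_ae^{-\eta a}\le Km^{16}x/n .
\end{equation}
Let $I$ be regular of level $a$. By \eqref{eq:blocks}, the logit diameter of $I^+$ is at most $K/a$, which is at most $1$ for large $m_0$. Hence
\begin{equation}\label{eq:reg}
|D_j\log c|\le a\ \text{ and }\ |D_jD_l\log c|\le a^2\ \text{ on }I^+,\qquad \sup_{I^+}c\le K\inf_{I^+}c .
\end{equation}

Call a map $\varphi(\vect u)=(\varphi_1(u_1),\dots,\varphi_d(u_d))$ \emph{admissible} if each $\varphi_j$ is continuous, is linear on the blocks, fixes the knots of level less than $m$, and moves each knot of level $a\ge m$ by at most $xa^9/n$. Put $\eps_a=a^{-6}$ and $\Delta_j(s)=\varphi_j(s)-s$. Then
\begin{equation}\label{eq:Delta}
|\Delta_j|\le\eps_al_a,\qquad |\Delta_j'|\le2\eps_a\qquad\text{on a block of level }a .
\end{equation}
So $\varphi$ is a bijection of the cube with slopes in $[1/2,2]$, and $\varphi(I)$ and $\varphi^{-1}(I)$ lie in $I^+$ for every cell $I$. For a regular cell $I$, let $p_{I,\varphi}$ be the density of $\varphi(\vect U)$ given $\vect U\in I$. By \eqref{eq:reg}, with $|\cdot|$ denoting volume,
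\begin{equation}\label{eq:dens}
p_{I,\varphi}\le K\,\frac{c\,\ind_{I^+}}{C(I)}\le K\,\frac{\ind_{I^+}}{|I^+|}.
\end{equation}
Let $f_\varphi$ be the function that equals $\int fp_{I,\varphi}$ on each regular cell $I$ and vanishes off $\mathcal R$.

Let $\Omega$ be the event that $G_n(\mathcal R^c)\le Km^{16}x/n$ and that $|G_{nj}(t)-t|\le xa^9/n$ for all $j$ and all knots $t$ of level $a\ge m$. By Chernoff's bound, the condition at one such knot fails with probability at most $2\exp(-xa^2/3)$. Together with \eqref{eq:irr} and Bernstein's inequality, this gives $\Prob(\Omega^c)\le Ke^{-mx}$. On $\Omega$, let $\hat\varphi$ be the admissible map that agrees with $\bar{\vect G}_n$ at the knots of level at least $m$. Then $\hat\varphi=\bar{\vect G}_n$ on $\mathcal R$.

Finally, let $\Lc$ be the $\sigma$-field that records the cell $I_i$ of every $\vect U_i$. Both $\Omega$ and $\hat\varphi$ are $\Lc$-measurable. Given $\Lc$, the $\vect U_i$ are independent with laws $C(\,\cdot\mid I_i)$.

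\medskip\noindent
\emph{Step 2: expansion of $Cf_\varphi$.} We show that every admissible $\varphi$ satisfies
\begin{equation}\label{eq:exp}
\Big|Cf_\varphi-Cf+\sum_{j=1}^d\int_{\mathcal R}fS_j\,dC\Big|\le Km^{16}e(f),
\end{equation}
where
\[
S_j(\vect v)=\Delta_j'(v_j)+D_j\log c(\vect v)\,\frac{\Delta_j(v_j)}{v_j(1-v_j)} .
\]
A regular cell $I$ that meets $\varphi^{-1}(\mathcal R^c)$ touches an irregular cell $I'$, and then $C(I)\le KC(I')$ by \eqref{eq:reg}. Hence $C\{\varphi^{-1}(\mathcal R^c)\}\le KC(\mathcal R^c)$. Since $Cf_\varphi=\int_{\mathcal R}f\circ\varphi\,dC$, a change of variables and \eqref{eq:irr} give
\[
Cf_\varphi-Cf=\int_{\mathcal R}f\,(r-1)\,dC+O(m^{16}bx/n),
\]
where
\[
r(\vect v)=\frac{c(\vect u)}{c(\vect v)\prod_j\varphi_j'(u_j)},\qquad \vect u=\varphi^{-1}(\vect v).
\]

Let $\vect v$ lie in a regular cell $I$ whose sides have levels $a_1,\dots,a_d$, and let $a=\min_ja_j$. Then $\vect u\in I^+$. By \eqref{eq:Delta}, the difference $v_j-u_j=\Delta_j(u_j)$ is $O(\eps_{a_j}l_{a_j})$ and equals $\Delta_j(v_j)+O(\eps_{a_j}^2l_{a_j})$. By \eqref{eq:blocks},
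\[
\logit u_j-\logit v_j=-\frac{\Delta_j(v_j)}{v_j(1-v_j)}+O(\eps_a^2/a)=O(\eps_a/a).
\]
Apply Taylor's formula to $\log c$ in logit coordinates and use \eqref{eq:reg}. The result is
\[
\log\frac{c(\vect u)}{c(\vect v)}=-\sum_jD_j\log c(\vect v)\frac{\Delta_j(v_j)}{v_j(1-v_j)}+O(\eps_a^2)=O(\eps_a).
\]
Moreover, $\Delta_j'(u_j)=\Delta_j'(v_j)$ unless $u_j$ and $v_j$ lie in different blocks. Therefore $r-1=-\sum_jS_j+\zeta$ on $\mathcal R$, where
\[
|\zeta(\vect v)|\le K\sum_j\big\{\eps_{a_j}^2+\eps_{a_j}\ind(u_j\text{ and }v_j\text{ lie in different blocks})\big\}.
\]
The $j$th summand depends on $v_j$ only, and its indicator is non-zero on a fraction at most $K\eps_{a_j}$ of the block. As the margins of $C$ are uniform,
\[
\int_{\mathcal R}\zeta^2\,dC\le K\sum_al_a\eps_a^3\le K\frac xn\sum_aa^{-3}\le K\frac xn .
\]
The Cauchy--Schwarz inequality yields \eqref{eq:exp}.

\medskip\noindent
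\emph{Step 3: the linear term.} Work on $\Omega$ and take $\varphi=\hat\varphi$. On $\mathcal R$ we may replace $\Delta_j(s)$ by $\bar G_{nj}(s)-s$, which vanishes at $0$ and at $1$. Let $h_j=W_j(f\ind_{\mathcal R})$, with $W_j$ as in \eqref{eq:W}, and let $\bar h_j$ be obtained by averaging $h_j$ over each block. Conditioning on $v_j$ and integrating by parts, we get
\[
\int_{\mathcal R}fS_j\,dC=\int_0^1h_j(s)\{\bar G_{nj}'(s)-1\}\,ds=\frac1n\sum_{i=1}^n\{\bar h_j(U_{ij})-\Exp\bar h_j(U_{ij})\}.
\]
The function $\bar h_j$ is not random. Since $f\ind_{\mathcal R}$ vanishes where $g\le t_m$ and $t_m\ge x/n$, Lemma~\ref{lem:hardy} shows that $\bar h_j$ has $L^2$-norm at most $K\sigma$ and supremum norm at most $b+K\sigma\sqrt{n/x}$. Bernstein's inequality at level $mx$ bounds the last average by $Kme(f)$. By \eqref{eq:exp}, on $\Omega$ and outside an event of probability $Ke^{-mx}$,
\begin{equation}\label{eq:bias}
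|Cf_{\hat\varphi}-Cf|\le Km^{16}e(f).
\end{equation}

\medskip\noindent
\emph{Step 4: the term $(G_n-C)f_{\hat\varphi}$.} The map $\hat\varphi$ belongs to the finite set $\Psi$ of admissible maps whose values at the knots of level at least $m$ are multiples of $1/n$. For $\varphi\in\Psi$ and $m-1\le a\le A$, let $\varphi^a$ be the admissible map that agrees with $\varphi$ at the knots of level at most $a$ and fixes all other knots. Then $\varphi^{m-1}=\mathrm{id}$ and $\varphi^A=\varphi$. For $a\ge m$, we claim that $h=f_{\varphi^a}-f_{\varphi^{a-1}}$ satisfies
\begin{equation}\label{eq:incr}
\|h\|_\infty\le K\eps_ab,\qquad \|h\|_2^2\le K\eps_a\sigma^2 .
\end{equation}

Let $I$ be a regular cell, and put $p=p_{I,\varphi^a}$ and $\tilde p=p_{I,\varphi^{a-1}}$. The two maps are affine on $I$. They differ only in coordinates in which the side of $I$ has level $a$ or $a+1$, and there by at most $\eps_al_a$. If there is no such coordinate, then $h=0$ on $I$. Otherwise $I$ has level at most $a+1$, so $|D_j\log c|\le a+1$ on $I$ by \eqref{eq:reg}. The symmetric difference of the two images of $I$ has volume at most $K\eps_a|I|$. A point in both images has two preimages at logit distance at most $K\eps_a/a$, and the ratio of the two Jacobians is $1+O(\eps_a)$. So $p/\tilde p=1+O(\eps_a)$ at such a point. Together with \eqref{eq:dens}, this gives $\int|p-\tilde p|\le K\eps_a$, and the first bound in \eqref{eq:incr} follows. By the Cauchy--Schwarz inequality and \eqref{eq:dens}, we also have, on $I$,
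\[
h^2\le K\eps_a\int f^2(p+\tilde p)\le K\eps_a\,C(f^2\ind_{I^+})/C(I).
\]
Every point lies in at most $3^d$ boxes $I^+$, so summing over $I$ gives the second bound.

The function $h$ is determined by $\varphi^a$, for which there are at most $(3xa^9)^{2da}\le\exp(Kxa^2)$ possibilities. Apply Bernstein's inequality at a level equal to a large constant multiple of $xa^2$, and take a union bound. With probability at least $1-2e^{-xa^2}$, all these functions satisfy
\[
|(G_n-C)h|\le K\big(a\sqrt{\eps_a}\,\sigma\sqrt{x/n}+a^2\eps_a\,bx/n\big)\le Ka^{-2}e(f).
\]
Furthermore, $\|f_{\mathrm{id}}\|_2\le\sigma$ and $\|f_{\mathrm{id}}\|_\infty\le b$, so Bernstein's inequality at level $mx$ applies to $f_{\mathrm{id}}$. Summing over $a\ge m$, we find that $\sup_{\varphi\in\Psi}|(G_n-C)f_\varphi|\le Kme(f)$ with probability at least $1-Ke^{-mx}$. By \eqref{eq:bias}, on $\Omega$ and outside an event of probability $Ke^{-mx}$,
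\begin{equation}\label{eq:condmean}
|G_nf_{\hat\varphi}-Cf|\le Km^{16}e(f).
\end{equation}

\medskip\noindent
\emph{Step 5: proof of \eqref{eq:Mone}.} On $\Omega$, put $\tilde M_nf=n^{-1}\sum_{i:\vect U_i\in\mathcal R}f\{\hat\varphi(\vect U_i)\}$. By the definition of $\Omega$,
\begin{equation}\label{eq:drop}
|M_nf-\tilde M_nf|\le Km^{16}\|f\|_\infty\,x/n .
\end{equation}
Given $\Lc$, the summands of $\tilde M_nf$ are independent and bounded by $b$. The conditional mean of $\tilde M_nf$ is $G_nf_{\hat\varphi}$, and the conditional second moments of the summands add up to $nG_n(f^2)_{\hat\varphi}$. Apply \eqref{eq:condmean} to $f^2$ and note that $e(f^2)\le b\,e(f)$. On $\Omega$ and outside an $\Lc$-measurable event of probability $Ke^{-mx}$, we obtain
\[
G_n(f^2)_{\hat\varphi}\le Km^{16}\big(\sigma+b\sqrt{x/n}\big)^2 .
\]
Bernstein's inequality at level $mx$, applied conditionally on $\Lc$, then gives $|\tilde M_nf-G_nf_{\hat\varphi}|\le Km^9e(f)$. With \eqref{eq:condmean} and \eqref{eq:drop}, this proves \eqref{eq:Mone}.

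\medskip\noindent
\emph{Step 6: proof of \eqref{eq:Mtwo}.} Add a point $\partial$ to the cube at which all functions in $\Fc$ vanish. Given $\Lc$, let $\vect V_1,\dots,\vect V_n$ be independent, with $\vect V_i$ uniform on $I_i^+$ if $I_i$ is regular and $\vect V_i=\partial$ otherwise. On $\Omega$ and for regular $I_i$, \eqref{eq:dens} shows that the conditional law of $\hat\varphi(\vect U_i)$ is at most $K$ times that of $\vect V_i$. Unconditionally, the $\vect V_i$ are i.i.d., and by \eqref{eq:reg} their density on the cube is
\[
\sum_{I\text{ regular}}C(I)\,\ind_{I^+}/|I^+|\le Kc .
\]
We apply Lemma~\ref{lem:thin} twice, the first time conditionally on $\Lc$, and get
\[
\big\|\ind_\Omega\|\tilde M_n\|_\Fc\big\|_{L^{mx}}\le K\Big\|\max_{f\in\Fc}\frac1n\sum_if(\vect V_i)\Big\|_{L^{mx}}\le K\big\|\,\|G_n\|_\Fc\big\|_{L^{mx}} .
\]
The variable $S=n\|G_n\|_\Fc/b$ is a self-bounding function of independent variables, so $\Exp e^S\le e^{2\Exp S}$ \citep[Theorem~6.12]{BouLugMas13}. The right-hand side above is therefore at most $K(\Exp\|G_n\|_\Fc+bmx/n)$. Markov's inequality and \eqref{eq:drop} give \eqref{eq:Mtwo}.
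\end{proof}

\subsection{Proof of Theorem~\ref{theo:weak}}

The assumption on $H$ implies that $\sqrt n\int_0^{1/n}H\to0$. So the envelope term is negligible in each use of \eqref{eq:mean} below.

Let $h$ be smooth with compact support in $(0,1)^d$. By Taylor's formula,
\[
\Cc h=G_nh+\sum_{j=1}^d\frac1{n^2}\sum_{i,l=1}^n\frac{\partial h}{\partial u_j}(\vect U_i)\{\ind(U_{lj}\le U_{ij})-U_{ij}\}+O_P(1/n).
\]
The $j$th term is a $V$-statistic with a bounded kernel. By Hoeffding's decomposition it equals, up to $O_P(1/n)$, the centered empirical mean of the function
\[
s\mapsto\int\ind(s\le v_j)\frac{\partial h}{\partial v_j}(\vect v)\,c(\vect v)\,d\vect v
\]
at $U_{1j},\dots,U_{nj}$. Integration by parts shows that this function is $-W_jh$ plus a constant. Hence $\Cp h=\alpha_n(Th)+o_P(1)$.

Given $f\in\Fc$ and $\eps>0$, choose such an $h$ with $\|f-h\|_2\le\eps$. Inequality \eqref{eq:mean} for the single function $f-h$ gives $\limsup_n\Exp|\Cp(f-h)|\le K\eps$. Lemma~\ref{lem:hardy} gives $\Exp|\alpha_nT(f-h)|\le K\eps$. This proves the expansion of $\Cp f$, and with it the convergence of the finite-dimensional distributions.

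Let $\Fc_\delta$ be the class of differences $f_1-f_2$ of members of $\Fc$ that have standard deviation less than $\delta$. Since $\Fc$ is Donsker, it is totally bounded for this semimetric, and $\lim_{\delta\downarrow0}\limsup_n\Exp^*\|\alpha_n\|_{\Fc_\delta}=0$ \citep[Corollary~2.3.12]{VanWel96}. By \eqref{eq:mean} with envelope $2H$, the same limit holds for $\Cp$. Thus $\Cp$ is asymptotically tight, and weak convergence follows.

Finally, \eqref{eq:grid} gives
\[
\hat\Cb_nf-\Cp f=\Cp(f\circ\pi_n-f)+\sqrt n\,C(f\circ\pi_n-f).
\]
By \eqref{eq:round}, the second term tends to zero uniformly in $f$, and $\Exp^*\sup_f|\alpha_n(f\circ\pi_n-f)|\to0$. The first term is then uniformly negligible by \eqref{eq:mean} with envelope $2H(\cdot/2)$. \qed

\subsection{Proofs for Section~\ref{sec:app}}\label{subsec:cor}

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
With $f=J\circ\pi_n$, we have $\sqrt n(R_n-\mu_n)=\Cp f$ and $\Exp|\alpha_nf|\le\sigma_n$. Part (i) is \eqref{eq:tail} with $H\equiv b$. In (ii), \eqref{eq:grid} gives $|f|\le B(g/2)^{-\omega}$. Hence $\sigma_n^2\le KB^2/(1-2\omega)$, and we may take $H(s)=B(s/2)^{-1/2}$.

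For the last claim, note that $\pi_n$ moves each coordinate by at most $1/n$, and that $g\ge g(\vect u)/2$ on the segment from $\vect u$ to $\pi_n(\vect u)$. So $|J\circ\pi_n-J|\le KB\min(g^{-1/2},g^{-3/2}/n)$. Integration gives $|\mu_n-\Exp J(\vect U)|\le KB/\sqrt n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:erm}]
We use the usual peeling argument. Let $r=K_1\{r_n+(B+b)x/n\}$ with $K_1\ge1$. For $k\ge0$, apply \eqref{eq:tail} to the class $\{f_\theta:Cf_\theta\le2^kr\}$, with $x+k+1\le2^{k+1}x$ in place of $x$. Outside an event of probability $e^{-x-k-1}$, all members of this class satisfy
\[
|(\Cc-C)f_\theta|\le K\big\{(2^kr\,r_n)^{1/2}+2^k(Brx/n)^{1/2}+2^kbx/n\big\}\le2^kr/4,
\]
provided $K_1$ is large. With probability at least $1-e^{-x}$ we therefore have $|(\Cc-C)f_\theta|\le Cf_\theta/2+r/4$ for all $\theta$. As $\Cc f_{\hat\theta}\le\Cc f_\theta$, it follows that $Cf_{\hat\theta}\le3Cf_\theta+r$.
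\end{proof}

\section{Auxiliary results}\label{sec:aux}

The first lemma rests on the fact that $N$ uniform points occupy a given one of $N$ equal intervals with probability greater than $1/2$.

\begin{lemma}\label{lem:signed}
Let $w_k=\frac53(-\frac23)^k$ for $k\ge0$, so that $\sum_kw_k=1$ and $\sum_k|w_k|=5$. For every $N\ge1$ there are random vectors $\vect Y^{(k)}\in(0,1)^N$, $k\ge0$, with the following properties.

(i) The unordered set $\{Y_1^{(k)},\dots,Y_N^{(k)}\}$ is distributed as an i.i.d.\ uniform sample of size $N$.

(ii) For each $r$, the signed measure $\sum_kw_k\Prob(Y_r^{(k)}\in\cdot\,)$ is the uniform law on $((r-1)/N,r/N)$.

(iii) For all $r$ and $k$, $\|Y_r^{(k)}-r/N\|_{\psi_2}\le K(k+1)/\sqrt N$, where $K$ is universal.
\end{lemma}

\begin{proof}
The case $N=1$ is trivial, so let $N\ge2$. Let $Z_1,\dots,Z_N$ be i.i.d.\ uniform on $\{1,\dots,N\}$. Call $r$ empty if no $Z_i$ equals $r$. This has probability $(1-1/N)^N\in[1/4,1/e]$. Delete one copy of each value that occurs among the $Z_i$, and call the remaining values surplus. Counted with multiplicity, there are as many surplus values as empty sites. Put $\kappa(r)=r$ if $r$ is not empty, and let $\kappa$ map the empty sites to the surplus values in increasing order.

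The vector $(\kappa(1),\dots,\kappa(N))$ is a rearrangement of $(Z_1,\dots,Z_N)$. Hence the matrix $P=(\Prob\{\kappa(r)=s\})_{r,s}$ is doubly stochastic. Its diagonal entries are at least $1-1/e>3/5$. So $P=\frac35\mathrm{Id}+\frac25M$ for a doubly stochastic matrix $M$, and the Neumann series gives
\begin{equation}\label{eq:neumann}
\sum_{k\ge0}w_kM^kP=\mathrm{Id}.
\end{equation}
By Birkhoff's theorem there is a random permutation $\tau$ with $\Prob\{\tau(r)=s\}=M_{rs}$. Let $\tau_1,\tau_2,\dots$ be copies of $\tau$, and let $\xi_1,\dots,\xi_N$ be uniform on $(0,1)$, all independent of each other and of $\kappa$. Define
\[
Y_r^{(k)}=\{\kappa(\tau_k\circ\dots\circ\tau_1(r))-\xi_r\}/N .
\]
Property (i) holds because the integer terms are a rearrangement of the $Z_i$. The law of $\lceil NY_r^{(k)}\rceil$ is the $r$th row of $M^kP$, so (ii) follows from \eqref{eq:neumann}.

For (iii), let $E(t)$ and $S(t)$ be the numbers of empty sites and of surplus values that are at most $t$. Then $S(t)=\#\{i:Z_i\le t\}-t+E(t)$. Let $y\ge1$ be an integer with $r+y\le N$. If $\kappa(r)>r+y$, then $S(r+y)-E(r)<0$. This difference has mean at least $y/4$, and it changes by at most $2$ when one $Z_i$ is changed. By the bounded differences inequality, $\Prob\{\kappa(r)>r+y\}\le\exp\{-y^2/(32N)\}$. Similarly, $\kappa(r)\le r-y$ implies $S(r-y)-E(r)\ge0$, and this difference has mean at most $-y/4$. Hence
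\[
\Prob\{|\kappa(r)-r|>y\}\le2\exp\{-y^2/(32N)\}.
\]
Since $M\le\frac52P$ entrywise, $\tau$ satisfies the same bound with $5$ in place of $2$. These bounds are uniform in $r$. So each of the $k+1$ successive displacements in the definition of $NY_r^{(k)}$ has $\psi_2$-norm at most $K\sqrt N$, and (iii) follows from the triangle inequality.
\end{proof}

\begin{lemma}\label{lem:thin}
Let $(\vect Y_i)_{i\le n}$ and $(\vect Y_i')_{i\le n}$ each be a sequence of independent random elements of $(0,1)^d\cup\{\partial\}$. Suppose that, for some $\kappa\ge1$, $\Prob(\vect Y_i\in B)\le\kappa\Prob(\vect Y_i'\in B)$ for all $i$ and all Borel sets $B\subset(0,1)^d$. If $\Fc$ is a finite class of non-negative measurable functions that vanish at $\partial$, then, for $p\ge1$,
\[
\Big\|\max_{f\in\Fc}\sum_if(\vect Y_i)\Big\|_{L^p}\le\kappa\Big\|\max_{f\in\Fc}\sum_if(\vect Y_i')\Big\|_{L^p}.
\]
\end{lemma}

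\begin{proof}
Independently for each $i$, let $\vect Y_i''=\vect Y_i$ with probability $1/\kappa$ and $\vect Y_i''=\partial$ otherwise. By Jensen's inequality, the left-hand side is at most $\kappa\|\max_f\sum_if(\vect Y_i'')\|_{L^p}$. On the cube, the law of $\vect Y_i''$ is dominated by that of $\vect Y_i'$. So the two can be coupled, independently over $i$, in such a way that $\vect Y_i''\in\{\vect Y_i',\partial\}$. Then $f(\vect Y_i'')\le f(\vect Y_i')$ for all $f\in\Fc$.
\end{proof}

\begin{lemma}\label{lem:hardy}
Under Condition~\ref{cond:main}, $\|W_jf\|_{L^2(0,1)}\le K\|f\|_2$ for all $f\in L^2(C)$. If $f$ is bounded and vanishes where $g\le t$, then $|W_jf|\le\|f\|_\infty+K\|f\|_2/\sqrt t$ almost everywhere.
\end{lemma}

\begin{proof}
The first term in \eqref{eq:W} is a conditional expectation, and so a contraction in both norms. Let $\beta(s)=\Exp[f(\vect U)D_j\log c(\vect U)\mid U_j=s]$. The conditional Cauchy--Schwarz inequality and Condition~\ref{cond:main} give $\int\beta^2\le K\|f\|_2^2$. Hardy's inequality states that
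\[
\int_0^{1/2}\Big(\int_s^{1/2}|\beta(y)|\frac{dy}y\Big)^2ds\le4\int_0^{1/2}\beta^2 .
\]
Together with its mirror image on $(1/2,1)$, it proves the first claim. In the second claim, $\beta$ vanishes outside $(t,1-t)$, and the Cauchy--Schwarz inequality applies.
\end{proof}

\begin{lemma}\label{lem:examples}
Condition~\ref{cond:main} holds, in every dimension, for Gaussian and Student copulas with an invertible correlation matrix and for Clayton copulas with positive parameter. It also holds for the independence copula and for bivariate Frank and Gumbel copulas.
\end{lemma}

\begin{proof}
Except in the Gaussian case, we show that $D_j\log c$ and $D_jD_l\log c$ are bounded. For the independence and Frank copulas this is clear, because $\log c$ is smooth on the closed cube. We use repeatedly that $\log S$ has bounded $D$-derivatives of first and second order if $|D_jS|$ and $|D_jD_lS|$ are $O(S)$. In this proof, constants depend on the parameters of the copula.

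\smallskip\noindent
\emph{Clayton, $\theta>0$.} Up to a constant, $\log c=-(\theta+1)\sum_j\log u_j-(d+1/\theta)\log S$, where $S=\sum_ju_j^{-\theta}-d+1\ge\max_ju_j^{-\theta}$. The claim follows from $D_j\log u_j=1-u_j$ and $D_jS=-\theta(1-u_j)u_j^{-\theta}$.

\smallskip\noindent
\emph{Gumbel, $\theta\ge1$.} Put $y_j=-\log u_j$ and $S=(y_1^\theta+y_2^\theta)^{1/\theta}$. Then
\[
\log c=y_1+y_2-S+(\theta-1)\log(y_1y_2)+(1-2\theta)\log S+\log(S+\theta-1),
\]
and $D_j=-(1-e^{-y_j})\,\partial/\partial y_j$. The functions $y_j$ and $\log y_j$ have bounded $D$-derivatives of first and second order. So do $\log S$ and $\log(S+\theta-1)$, since their first and second derivatives with respect to $(\log y_1,\log y_2)$ are bounded. Finally, $D_jS=-(1-e^{-y_j})(y_j/S)^{\theta-1}$ is bounded and has bounded $D$-derivatives.

\smallskip\noindent
\emph{Student, $\nu$ degrees of freedom.} Let $F$ be the univariate Student distribution function, $z_j=F^{-1}(u_j)$ and $\mu=F(1-F)/F'$. Then $D_j=\mu(z_j)\,\partial/\partial z_j$, where $\mu(z)=O(1+|z|)$ and $\mu'$ is bounded. Up to a constant, $\log c$ is a linear combination of the logarithms of $1+z_j^2/\nu$ and of $1+\vect z^\top\Sigma^{-1}\vect z/\nu$. The last function is of exact order $1+|\vect z|^2$, so the criterion above applies to each term.

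\smallskip\noindent
\emph{Gaussian.} Define $z_j$ and $\mu$ as before, with $F=\Phi$. Now $\mu(z)$, $z\mu(z)$ and $\mu'(z)$ are bounded. With $\vect y=\Sigma^{-1}\vect z$, we have $D_j\log c=\mu(z_j)(z_j-y_j)$, and $D_lD_j\log c=O(1+|D_j\log c|)$. A move by logit distance at most $1$ changes $\vect z$ by a bounded amount. Hence
\[
\Lambda=O\Big(1+\sum_j\min\{|y_j|,|y_j-z_j|\}\Big).
\]
Fix $l$. If $\vect z\sim N(0,\Sigma)$, then $y_l-z_l$ and the $y_j$ with $j\ne l$ are centered Gaussian variables that are uncorrelated with $z_l$, and so independent of it. Thus all exponential moments of $\Lambda(\vect U)$ given $U_l=s$ are bounded uniformly in $s$.
\end{proof}

\end{document}
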